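\documentclass[aps,prl,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\vres}{{v_\mathrm{res}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}

\begin{document}

\title{How long does a single noise source describe a finite network of integrate-and-fire neurons?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The firing rate of a finite population of neurons fluctuates, and its synapses feed the fluctuations back.
Vinci, Benzi and Mattia conjectured that one scalar noise source, placed at the reset potential in the Fokker-Planck equation, captures this dynamics even far from equilibrium.
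We prove a corrected form of the conjecture for globally coupled networks of $N$ integrate-and-fire neurons with independent white noise, a hard threshold and a reflecting lower barrier.
The current moments are assumed smooth and bounded, and the delay density smooth and compactly supported away from zero.
The noise must be given a memory of the past input.
The network and the equation can then be coupled so that, up to time $T$, their spike counts in all short time bins differ by at most $N^\epsilon$, except with probability $C_\epsilon N^\epsilon\sqrt{T/N}$.
Neither weak coupling nor any stability of the mean-field dynamics is required.
The accuracy and the horizon are both optimal in this class, up to factors $N^\epsilon$: the error is at least one spike, and a two-population example with time-dependent coefficients shows that the approximation can fail by time $N(\log N)^4$.
\end{abstract}

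\maketitle

\paragraph{Finite-size noise in spiking networks. ---}

Mean-field theory replaces many interacting bodies by a deterministic density.
When their number $N$ is finite, fluctuations of order $N^{-1/2}$ remain, and it is natural to represent them by a noise term in the density equation \cite{Dean1996}.
This term matters most where the deterministic dynamics is least stable, for instance near a synchronization transition or a choice between attractors.
These are also the regimes in which it is hardest to justify, because the dynamics amplifies the error of the approximation along with the noise.

For integrate-and-fire networks, finite-size noise was first placed in the input current \cite{Brunel1999} and later also in the flux reinjected at the reset potential \cite{Mattia2002}.
Vinci, Benzi and Mattia \cite{Vinci2021} determined the stationary spectrum of this source and approximated it by a Markovian filter whose coefficients follow the current input.
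They conjectured that the resulting stochastic Fokker-Planck (SFP) equation describes the statistics of the network completely, also out of equilibrium, and supported this with simulations across a Hopf bifurcation.

The rigorous results known to us stop well short of this claim.
For a hard threshold they give the limit $N\to\infty$ \cite{Delarue2015,Inglis2015}, recently also with common noise \cite{Hambly2026}.
Fluctuation theorems and diffusion approximations treat neurons firing with a stochastic intensity, over bounded times \cite{Ditlevsen2017,Chevallier2021,Locherbach2022}.
For density-dependent Markov chains, the strong approximation of Kurtz \cite{Kurtz1978} has an error bound growing exponentially in time, which limits it to times of order $\log N$.
Longer times have been reached near an exponentially stable equilibrium \cite{Prodhomme2020}.

Here we give the source a memory and prove that the SFP equation then reproduces spike counts almost to the single spike, for times up to $N^{1-\epsilon}$.
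The result holds at any coupling strength for the globally coupled model defined next.
We also prove that the exponent of this horizon cannot be raised in general.

\paragraph{The network. ---}

We rescale potentials so that the reflecting barrier is at $0$, the threshold is at $1$, and $0<\vres<1$.
An \emph{input} is a function $a(t)$ vanishing for $t\le0$.
A neuron driven by $a$ obeys
\begin{equation}
\begin{split}
 dV_i={}&[F(V_i)+\mu(t,a(t))]\,dt+\sigma(t,a(t))\,dW_i\\
 &+dL_i-(1-\vres)\,dS_i .
\end{split}
\label{eq:neuron}
\end{equation}
The $W_i$ are independent Brownian motions, $L_i$ reflects the potential at $0$, and $S_i$ counts the arrivals at threshold.
All neurons are released from $\vres$ at a time $-t_0<0$, and spikes are transmitted from time $0$ on.
The \emph{network} is obtained by closing the loop,
\begin{equation}
 a=g*dA,\qquad A(t)=\frac1N\sum_{i=1}^N S_i(0,t],
\label{eq:loop}
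\end{equation}
where $(g*dA)(t)=\int_0^t g(t-s)\,dA(s)$.
We assume throughout:

\smallskip
\noindent(H) \emph{$F$ is smooth on $[0,1]$. The functions $\mu$ and $\sigma$ are smooth and bounded together with each of their derivatives, and $\inf\sigma>0$. The delay density $g$ is smooth with compact support in $(0,\infty)$.}
\smallskip

We choose the unit of time so that $t_0\ge2$ and $g$ vanishes on $(-\infty,3]$.
Because of the delay, Eqs.~\eqref{eq:neuron} and \eqref{eq:loop} are solved uniquely, one unit interval at a time.
Leaky, quadratic and exponential neurons are all covered, as are time-dependent stimuli.
The affine moments $\mu$ and $\sigma^2$ of \cite{Vinci2021} must be saturated outside a bounded range of rates, and the exponential delay density used there must be smoothed and truncated.

We allow any fixed number of populations of $N$ neurons, each with its own $F,\mu,\sigma$.
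Then $A$ and $a$ are vectors with one component per population.
Every construction below is made for each population, with the same vector input and with independent Brownian motions, so we omit the population index.

\paragraph{Why does the noise need a memory? ---}

In the closure of \cite{Vinci2021}, a white noise whose intensity follows the instantaneous rate passes through a linear filter that depends only on the present $\mu$ and $\sigma$.
No such filter is exact, whatever its dimension.

To see this, take uncoupled neurons with constant $\mu$ and $\sigma$, released from $\vres$ at time $0$ in this paragraph only.
Let $\bar\nu(t)$ be their mean rate.
To leading order the closure gives rate fluctuations $N^{-1/2}(\xi+\varphi*\xi)$, where $\xi$ is white with intensity $\bar\nu(t)$ and $\varphi$ is continuous.
Matching the renewal covariance at $t'<t$ requires
\begin{multline*}
 \varphi(t-t')\bar\nu(t')+\int_0^{t'}\varphi(t-s)\varphi(t'-s)\bar\nu(s)\,ds\\
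 =\bar\nu(t')\,[\bar\nu(t-t')-\bar\nu(t)] .
\end{multline*}
Integrate over $t'\in[0,\delta]$, divide by $\int_0^\delta\bar\nu$, and let $\delta\to0$.
This gives $\varphi(t)=0$ for all $t>0$.
But the right-hand side tends to $-\bar\nu(t)^2\ne0$ as $t'\uparrow t$, a contradiction.

\paragraph{How can the memory be incorporated? ---}

Fix a smooth deterministic input.
Let $q(v,t)$ and $\bar\nu(t)$ be the potential density and the firing rate of one neuron.
Let $\rho_0(t)$ be the density of its first spike after time $0$, and $\rho(t|s)$ the density of the spike following one at time $s$, set to zero for $t\le s$.

We use standard local parabolic estimates \cite{LSU}: in a cylinder, possibly reaching the boundary, each derivative of a solution is bounded by its size in a larger cylinder and by finitely many derivatives of the boundary data.
The constants depend on ellipticity and on finitely many derivatives of the coefficients.
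Each of $\bar\nu$, $\rho_0$ and $\rho$ is the threshold flux of a density of mass at most one, which near $v=1$ solves the homogeneous Fokker-Planck equation with zero boundary value.
Hence they are smooth for $t\ge0$, and $\bar\nu,\rho_0>0$ by the Hopf lemma.
The backward equation gives smoothness of $\rho$ in $s$.
By the same estimates and uniqueness, all three depend continuously on $a$ in the local $C^\infty$ topology.

Define
\[
 k(t,t')=\rho_0(t)\rho_0(t')+\int_0^\infty\rho(t|s)\rho(t'|s)\bar\nu(s)\,ds ,
\]
and let $\ell(t,s)$, $0\le s\le t$, solve the Wiener-Hopf equation
\begin{equation}
 \bar\nu(s)\ell(t,s)-\int_0^t k(s,s')\ell(t,s')\,ds'=k(t,s).
\label{eq:WH}
\end{equation}
At time $t$ these objects depend only on the input up to time $t$.
The SFP equation we consider is
\begin{align}
 \partial_tp&=-\partial_v[(F+\mu)p]+\tfrac12\sigma^2\partial_v^2p
   +\delta(v-\vres)(\nu+\eta),\nonumber\\
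 \eta(t)&=-\int_0^t\ell(t,s)\eta(s)\,ds+\sqrt{\bar\nu(t)/N}\,\dot B(t).
\label{eq:SFP}
\end{align}
Here $B$ is a single Brownian motion, $p(\cdot,0)=q(\cdot,0)$, the barrier is reflecting, the threshold is absorbing, and $\nu$ is the flux of $p$ at threshold.
The predicted spike count is $\tilde A(t)=\int_0^t(\nu+\eta)$.
The loop is closed by evaluating all coefficients and kernels at the realized input $a=g*d\tilde A$.

The first line is Eq.~(5) of \cite{Vinci2021}, and the second replaces their Markovian embedding.
We read the first line in Duhamel form,
\begin{equation}
 \nu(t)=\rho_0(t)+\int_0^t\rho(t|s)\,d\tilde A(s),
\label{eq:duhamel}
\end{equation}
and the second in integrated form.
All integrals against $d\tilde A$, $\eta\,ds$ and $dB$ are defined by integration by parts.

\begin{proposition}\label{prop:SFP}
Assume (H). For each continuous path $B$ and each smooth input, \EqRef{eq:SFP} has a unique continuous solution $\tilde A$, which depends causally and continuously on the input.
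The closed-loop equation has a unique solution for all times.
For a deterministic input, $\tilde A$ is Gaussian, with the mean and covariance of the count $A$ of $N$ neurons driven by that input.
\end{proposition}

\begin{proof}
Let $t_1<t_2<\dots$ be the spikes of one neuron after time $0$.
Then
\[
 \dot S-\rho_0-\int_0^{\cdot}\!\rho(\cdot|s)\,dS
 =(\delta_{t_1}-\rho_0)+\sum_{j\ge1}\big(\delta_{t_{j+1}}-\rho(\cdot|t_j)\big).
\]
The terms on the right are martingale differences.
Adding their covariances gives $\mathsf C=\bar\nu(t)\delta(t-t')-k(t,t')$.
The first term alone shows that on $L^2[0,t]$
\[
 \langle f,\mathsf Cf\rangle\ge\PP(t_1>t)\int_0^t f^2\rho_0 .
\]
So \EqRef{eq:WH} has a unique solution, continuous in $t$ and $a$.
The equation itself then shows that $\ell$ and $\partial_s\ell$ are jointly continuous.
Equations \eqref{eq:SFP} and \eqref{eq:duhamel} thus become linear Volterra equations with continuous kernels for $\int\eta$ and $\tilde A$.
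This proves the first claim.
The second follows by steps, since $g*d\tilde A=\dot g*\tilde A$ is smooth and delayed.

View $\ell$ as a Volterra operator.
By \EqRef{eq:WH}, $(I+\ell)\mathsf C$ is multiplication by $\bar\nu$ plus an upper-triangular integral operator.
So is $(I+\ell)\mathsf C(I+\ell)^*$, which is symmetric and therefore equals $\bar\nu$.
Hence $\eta$ has covariance $\mathsf C/N$.
The counts $A$ and $\tilde A$ are now images, under the same affine Volterra map, of centered noises with equal covariance.
\end{proof}

The factorization just used is the classical innovations representation \cite{Kailath1970}.
A covariance of the form $\mathsf C$ was derived for renewal neurons by Deger \emph{et al.} \cite{Deger2014}, with the realized activity in place of $\bar\nu$.
For constant moments and rate $\nu_0$, its stationary spectrum is $\nu_0(1-|\rho(\omega)|^2)$.
The spectral expansion of \cite{Vinci2021} omits the stationary mode, so its transfer function is $(1-\rho)^{-1}-\nu_0/i\omega$ instead of $(1-\rho)^{-1}$.
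Converting our spectrum to that convention gives exactly their Eq.~(9).

\paragraph{Accuracy and time horizon. ---}

We measure the error in spikes, by
\[
 \cD_T(A,\tilde A)=N\sup\big|[A(t)-A(t')]-[\tilde A(t)-\tilde A(t')]\big| .
\]
The supremum runs over all populations and all bins $(t',t]\subset[0,T]$ of length at most one.

\begin{theorem}\label{thm:main}
Assume (H). For every $\epsilon>0$ there is a constant $C$ such that, for all $N$ and all $T\ge1$, the network and the closed-loop SFP equation \eqref{eq:SFP} can be realized on one probability space with
\[
 \PP\big(\cD_T(A,\tilde A)>N^\epsilon\big)\le CN^\epsilon\sqrt{T/N}.
\]
\end{theorem}

A unit bin typically contains of order $N$ spikes and fluctuates by $N^{1/2}$.
The theorem thus resolves the fluctuations, and their nonlinear effects, throughout $T\le N^{1-3\epsilon}$.
The mean-field dynamics may be unstable, critical, multistable or chaotic.

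The accuracy cannot be better than one spike, because $NA$ has unit jumps and $\tilde A$ is continuous.
The horizon is also sharp.

\begin{theorem}\label{thm:sharp}
There are $\epsilon_0>0$ and two networks, labeled $\pm$, with the following property.
Each has two populations and satisfies (H), with time-dependent coefficients that do not depend on $N$.
For $T=N(\log N)^4$ and any couplings $\PP^\pm$ of these networks with their SFP equations,
\[
 \liminf_{N\to\infty}\big[\PP^+(\cD_T>N^{\epsilon_0})+\PP^-(\cD_T>N^{\epsilon_0})\big]\ge1 .
\]
\end{theorem}

To prove Theorem~\ref{thm:main} we let the SFP equation run in closed loop and use its output to drive $N$ auxiliary neurons.
These neurons forget their past, so their spikes can be kept close to the SFP count at all times.
They fail to be a true network only because their input is off by about $N^{-1+\epsilon}$.
A change of measure removes this defect at an entropy cost of about $TN^{-1+2\epsilon}$, so the error never passes through the feedback loop.
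Paying for an error by a change of measure is the idea of generalized couplings \cite{Kulik2020,Hamaguchi2024}.

We may assume that $\epsilon<1/2$, that $N$ is large, and that $T\le N$ is an integer.
Set
\[
 d=\lceil N^{\epsilon/8}\rceil,\quad m=\lceil320/\epsilon\rceil,\quad h=N^{-21},\quad\Lambda=(\log N)^2 .
\]
Let $J$ be an integer with $\sum_{j\ge d}(\log N/j)^J\le1/N$ for large $N$.
Let $\cA$ be the class of smooth inputs whose derivatives of order $0,\dots,K$ are bounded by $\Gamma$.
We take $K$ large in terms of $\epsilon$ and $J$, and fix $\Gamma$ at the end.
The constants $C,c>0$ never depend on $N$, $T$ or the input.
\emph{Negligible} means smaller than every power of $1/N$, and $\|\cdot\|_m$ is the $L^m(\PP)$ norm.

\paragraph{A single driven neuron. ---}

For a deterministic input and a bin $(t',t]$, $0\le t'<t\le t'+1$, let $u(v,s)$ be the expected number of spikes in the bin after time $s$, given $V(s)=v$.
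Put $w=\partial_vu$ and $\tau=\min(|s-t|,|s-t'|)$.

\begin{lemma}\label{lem:single}
(i) For every adapted input, $S(s,t]$ is at most $C(1+t-s)$ plus a stochastic integral over $(s,t]$ with bounded integrand.

(ii) For every deterministic measurable input, the laws at time $t$ of two neurons started anywhere at time $s$ are within $Ce^{-c(t-s)}$ in total variation.

(iii) For deterministic $a\in\cA$, at any time at least $1/4$ after an arbitrary start, the rate is at most $C$ and the density near threshold is at most $C(1-v)$.

(iv) For deterministic $a\in\cA$ and $0\le j\le J$,
\begin{align}
 |\partial_v^jw|&\le C(1-v+\sqrt\tau)^{-j-1},\quad t-2\le s<t,\label{eq:near}\\
 |\partial_v^jw|+|\partial_v^j\partial_sw|&\le C(t-t')e^{-c(t-s)},\quad s\le t-2 .\label{eq:far}
\end{align}
Moreover $\mathrm{Var}\,S(t',t]\le C(t-t')$, and
\begin{equation}
 S(t',t]=\int_{t'}^t\bar\nu+\int_{-t_0}^t\sigma\,w(V(s),s)\,dW(s).
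\label{eq:repr}
\end{equation}
The constants in (i) and (ii) do not depend on $K$ or $\Gamma$.
\end{lemma}

\begin{proof}
(i) Apply It\^o's formula to $V^2/(1-\vres^2)$, which drops by one at each spike and is unaffected by the reflection.

(ii) Change time so that $\sigma=1$ on a given unit interval.
A driftless neuron, started anywhere, spikes in the first half of the new interval with probability at least $c$.
Its final law therefore dominates $c\pi$, where $\pi$ is uniform on a small neighborhood of $\vres$.
By Girsanov's theorem and the Cauchy-Schwarz inequality, the true neuron ends in a set $E$ with probability at least $c\pi(E)^2$.
Either $E$ or its complement has $\pi$-measure at least $1/2$.
So any two transition probabilities differ by at most $1-c$, and we iterate.

(iii) This is the local boundary estimate for the forward equation.

(iv) Extended by zero to $s\ge t$, the function $u$ solves the backward equation with
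\[
 \partial_vu(0,s)=0,\qquad u(1,s)=u(\vres,s)+\mathbf 1_{t'\le s<t}.
\]
It is bounded for $s\ge t-5$, by (i).
Interior estimates bound the derivatives of $u(\vres,\cdot)$, so the boundary data are smooth except at $s=t'$ and $s=t$.
The local estimates, rescaled to cylinders of radius $c(1-v+\sqrt\tau)$, give \EqRef{eq:near}.

By (iii), $0\le u(\cdot,t-\frac32)\le C(t-t')$, and at earlier times $u$ is an average of these values.
By (ii), its oscillation on $[0,1]\times[s-\frac12,s+\frac12]$ is at most $C(t-t')e^{-c(t-s)}$ when $s\le t-2$.
Subtract a constant and apply the same estimates to obtain \EqRef{eq:far}.

The strong Markov property at the first spike of the bin, with (i) and (iii), gives $\E S(t',t]^2\le C\,\E S(t',t]\le C(t-t')$.
Finally, $\E[S(t',t]\,|\,\cF_s]$ is the number of spikes already seen in the bin plus $u(V(s),s)$.
It is a square-integrable Brownian martingale, hence continuous.
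Away from $s=t',t$, It\^o's formula identifies its differential as $\sigma w\,dW$, which proves \EqRef{eq:repr}.
\end{proof}

\paragraph{Changing the input. ---}

The input modulates $\sigma$, so the voltage paths under two different inputs can have mutually singular laws.
We get around this by deforming the paths without moving the spikes.

\begin{lemma}\label{lem:change}
Let $n\le CN$ neurons be driven by an adapted input $a\in\cA$.
Let $b$ be an adapted, absolutely continuous input, and $\zeta\le T$ a stopping time.
Suppose that $|a-b|+|\dot a-\dot b|\le\varepsilon$ almost everywhere before $\zeta$, with $\varepsilon$ small.
Then there are a probability $\QQ$ equivalent to $\PP$, with
\[
 \|\PP-\QQ\|_\mathrm{TV}\le C\varepsilon\Lambda\sqrt{nT},
\]
independent $\QQ$-Brownian motions $W_i'$, and a stopping time $\zeta'\le\zeta$ with $\PP(\zeta'<\zeta)$ negligible, such that the following holds.
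Up to $\zeta'$, the neurons $V_i'$ driven by $b$ and $W_i'$ have the same spikes as the $V_i$, and $|V_i'-V_i|\le C\varepsilon$.
\end{lemma}

\begin{proof}
Let $\lambda=\frac14\min(\vres,1-\vres)$.
Let $\zeta'$ be the minimum of $\zeta$ and the first time at which some neuron has moved by $\lambda$ within a spike-free interval of length at most $1/\Lambda$.
The Brownian tail bound gives $\PP(\zeta'<\zeta)\le CnT\Lambda e^{-c\Lambda}$.

Define an adapted process $\theta_i\in[0,1]$ that equals $\vres$ initially and after each spike.
Between spikes it moves at speed $\Lambda$ toward $1$ while $V_i>\frac12$ and toward $0$ otherwise, stopping at the endpoints.
If $V_i\ge1-\lambda$ before $\zeta'$, then the neuron has been above $\frac12$ without a reset for the preceding time $1/\Lambda$, so $\theta_i=1$.
Likewise $V_i\le\lambda$ implies $\theta_i=0$.

Put $\kappa=\sigma(t,b)/\sigma(t,a)$, so that $|\kappa-1|+|\dot\kappa|\le C\varepsilon$, and set
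\[
 V_i'=\theta_i+\kappa\,(V_i-\theta_i).
\]
Near the barrier $V_i'=\kappa V_i$, near the threshold $1-V_i'=\kappa(1-V_i)$, and everywhere $|V_i'-V_i|\le C\varepsilon<\lambda$.
Thus $V_i'$ stays in $[0,1]$, reaches either endpoint exactly when $V_i$ does, and is reset to $\vres$.
Between spikes,
\[
 dV_i'=\kappa\,dV_i+[(1-\kappa)\dot\theta_i+\dot\kappa(V_i-\theta_i)]\,dt .
\]
This is \EqRef{eq:neuron} with input $b$, reflection term $\kappa\,dL_i$, and noise $dW_i'=dW_i+\psi_i\,dt$, where $|\psi_i|\le C\varepsilon\Lambda$.
Set $\psi_i=0$ after $\zeta'$.
Girsanov's theorem provides $\QQ$, with relative entropy at most $CnT\varepsilon^2\Lambda^2$, and Pinsker's inequality concludes.
\end{proof}

\paragraph{Neurons under a common adapted input. ---}

The function $w$ is singular at threshold, but it is regular on a logarithmic scale.
Map $\log(1-v+\sqrt h)$ affinely onto $[-1,1]$, and let $e_j(v)$ be the $j$th Chebyshev polynomial in this variable.
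Then $|e_j|\le1$, and $|e_j'|\le CN^{11}$ for $j<d$.
Define
\[
 |f|_*=\max_{j\le J}\,\sup_v\,(1-v+\sqrt h)^j|\partial_v^jf(v)| .
\]
The derivatives of $f$ in the new variable, up to order $J$, are at most $C(\log N)^J|f|_*$.
Hence $f=\sum_jf_je_j$ with
\begin{equation}
 |f_j|\le C\gamma_j|f|_*,\qquad\gamma_j=\min\{1,(\log N/j)^J\}.
\label{eq:cheb}
\end{equation}

Write $z=(e_0,\dots,e_{d-1})^\top$, and let $q^a$ be the density $q$ evaluated at the realized input.
We compare the empirical and mean Gram matrices
\[
 \hat G_s=\sum_{i=1}^N(zz^\top)(V_i(s)),\qquad G_s^a=N\int zz^\top q^a(v,s)\,dv
\]
through $R_s=1+\|\hat G_s^{1/2}-(G_s^a)^{1/2}\|$.
Matrix norms are Hilbert-Schmidt norms.

\begin{lemma}\label{lem:gram}
If $K$ is large enough, then $\|R_s\|_m\le Cd^4$ for every adapted input $a\in\cA$ and every $s\le T$.
\end{lemma}

\begin{proof}
For positive semidefinite $d\times d$ matrices,
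\begin{equation}
 \|G_1^{1/2}-G_2^{1/2}\|\le2\sqrt d+\|(G_2+I)^{-1/2}(G_1-G_2)\| .
\label{eq:sqrt}
\end{equation}
Indeed, adding $I$ changes each square root by at most $\sqrt d$.
Now take matrix elements between eigenvectors of $G_2+I$ and $G_1+I$, and use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$.

The neurons are not independent, because $a$ may depend on them.
We show that $a$ carries too little information for this to matter.
On each cell $[j/d,(j+1)/d)$, $j\ge0$, let $\dot b$ be the Taylor polynomial of $\dot a$ of degree $K-2$ at the left endpoint, with coefficients rounded to multiples of $d^{1-K}$.
Then $b$ is adapted, and for large $K$
\[
 |a-b|+|\dot a-\dot b|\le CNd^{1-K}\le N^{-m-20}\quad\text{on }[0,T].
\]
Apply Lemma~\ref{lem:change} to the $N$ neurons, and let $\hat G_s'$ be the Gram matrix of the $V_i'$.
Except with negligible probability $\|\hat G_s-\hat G_s'\|\le1$, and $\|\PP-\QQ\|_\mathrm{TV}\le N^{-m}$.
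The same lemma, applied to one neuron and to deterministic inputs, gives $\|G_s^a-G_s^b\|\le1$.

We work under $\QQ$ and condition on $\cF_{s_0}$, where $s_0=\max(-t_0,s-\Lambda)$.
There are at most $\exp(C\Lambda d\log N)$ possible continuations of $b$ up to time $s$.
Fix one, and drive the neurons with it from time $s_0$ on.
They are then independent.
By Lemma~\ref{lem:single}(ii), the expectation $\bar G$ of their Gram matrix is within distance $1$ of the corresponding $G_s^b$.

Let $z_i$ be the value of $z$ at the $i$th of these neurons, and put $Y_i=(\bar G+I)^{-1/2}z_iz_i^\top$.
Then $\|Y_i\|\le d$ and
\[
 \sum_i\E\|Y_i\|^2\le d\,\mathrm{tr}[(\bar G+I)^{-1}\bar G]\le d^2 .
\]
Bernstein's inequality, applied to each entry, gives $\|\sum_i(Y_i-\E Y_i)\|\le d^4$ except with probability $2d^2e^{-d^2/4}$.
This remains negligible after a union bound over the continuations.
By pathwise uniqueness, the actual $V_i'$ are the neurons driven by the continuation that is realized.

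Applying \EqRef{eq:sqrt} along the chain $\hat G_s,\hat G_s',\bar G,G_s^b,G_s^a$ gives $R_s\le Cd^4$, except with $\PP$-probability $CN^{-m}$.
Since always $R_s\le CN$, the lemma follows.
\end{proof}

\paragraph{Coupling spikes to Gaussian noise. ---}

Let $\cW$ be a cylindrical Brownian motion on $L^2[0,1]$.
Following Dean \cite{Dean1996}, we compare the martingale measures
\begin{align*}
 \langle f,dM\rangle&=\sigma\sum_{i=1}^Nf(V_i)\,dW_i,\\
 \langle f,d\tilde M\rangle&=\sigma\,\langle\sqrt{Nq^a}\,f,d\cW\rangle .
\end{align*}
For deterministic $a\in\cA$, \EqRef{eq:repr} gives
\begin{equation}
 A(t)-A(t')=\int_{t'}^t\bar\nu+\frac1N\int_{-t_0}^t\langle w,dM\rangle .
\label{eq:count}
\end{equation}
Define $X^a$ by the same formula with $\tilde M$ in place of $M$, and $X^a(0)=0$.
By the It\^o isometry and Proposition~\ref{prop:SFP}, $X^a$ has the law of the open-loop solution of \EqRef{eq:SFP}.
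In particular it has a continuous version, which we use.
It depends causally on $a$ and $\cW$.

To close the loop for $X^a$, we round the feedback so that it takes countably many values.
Take a smooth partition of unity $\chi_j(t)=\chi(t-j/2)$, with $\chi$ supported in $[0,1]$, and an integer $l\ge\max(N,K)$.
Given a count $X$, split $g*dX$ into the pieces $\chi_j\cdot(g*dX)$, $j\ge0$.
Discard any piece whose $C^K$ norm exceeds $\Gamma/3$.
Replace each other piece by the first function within $1/l$ in $C^l$ norm, from a fixed countable dense family of smooth functions supported in the same interval.
Call the sum $\mathcal Q(X)$.

Then $\mathcal Q(X)\in\cA$, and it takes countably many values on $[0,T]$.
Up to time $t$ it is determined by $X$ up to time $t-2$.
So there is a unique pair $(a,X)$ with
\begin{equation}
 X=X^a,\qquad a=\mathcal Q(X).
\label{eq:rounded}
\end{equation}

Let $\tilde A^{(l)}$ solve \EqRef{eq:SFP} with the same rounded feedback.
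We claim that $X$ and $\tilde A^{(l)}$ have the same law.
By causality and induction on time, the closed-loop input equals $a_0$ exactly when $\mathcal Q(X^{a_0})=a_0$.
Therefore
\[
 \PP(X\in E)=\sum_{a_0}\PP\big(X^{a_0}\in E,\ \mathcal Q(X^{a_0})=a_0\big).
\]
This involves only open-loop laws, and the same formula holds for $\tilde A^{(l)}$.

We now drive $N$ auxiliary neurons with the input $a$ of \EqRef{eq:rounded}, and build $\cW$ from their noise.
Consider the maps sending $f=\sum_{j<d}f_je_j$ to $(f(V_i))_i\in\mathbb R^N$ and to $\sqrt{Nq^a}f\in L^2[0,1]$.
They have polar decompositions $U\hat G^{1/2}$ and $\tilde U(G^a)^{1/2}$, where $U$ and $\tilde U$ are isometries on $\mathbb R^d$, completed measurably on any kernel.
With an independent cylindrical Brownian motion $\cW'$, set
\begin{equation}
 d\cW=\tilde UU^*dW+(I-\tilde U\tilde U^*)\,d\cW' .
\label{eq:rotation}
\end{equation}
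There is no circularity.
On each unit interval the input is known from the past, and it determines in turn the neurons, then $\cW$, then $X$.
By L\'evy's theorem, $\cW$ is a cylindrical Brownian motion in the filtration $\cF_t$ of $(W,\cW')$.

\begin{lemma}\label{lem:couple}
The count $A$ of the auxiliary neurons satisfies $\cD_T(A,X)\le Cd^6$, except with probability $C/N$.
\end{lemma}

\begin{proof}
Let $\cE=M-\tilde M$.
For $f=\sum_{j<d}f_je_j$, \EqRef{eq:rotation} gives
\[
 \langle f,d\cE\rangle=\sigma\big\langle[\hat G^{1/2}-(G^a)^{1/2}](f_j)_{j<d},\,U^*dW\big\rangle .
\]
For any $f$, the brackets of $\langle f,dM\rangle$ and $\langle f,d\tilde M\rangle$ grow at rate at most $CN\sup|f|^2$.
With \EqRef{eq:cheb} and the choice of $J$, this shows that for predictable $f$ the bracket of $\langle f,d\cE\rangle$ grows at rate at most
\begin{equation}
 C\,d^2R_s^2\,|f|_*^2 .
\label{eq:bracket}
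\end{equation}

Fix a bin.
The input takes countably many values, so \EqRef{eq:count} and its analog for $X$ hold by substitution.
The mean terms cancel, and the difference of spike counts is $\Delta=\int\langle w,d\cE\rangle$.
This integrand depends on the input up to time $t$, so it is not adapted.
We split the integral into three parts.

\emph{Remote past, $s\le t-2$.}
For each fixed input, expand $w=\sum_jw_j(s)e_j$ and integrate by parts against $\cE_j=\int\langle e_j,d\cE\rangle$.
The resulting expression is pathwise.
By locality of stochastic integrals, it remains valid for the random input.
By Eqs.~\eqref{eq:far} and \eqref{eq:cheb}, a unit interval $I$ at distance $r$ from $t$ contributes at most
\begin{equation}
 C(t-t')\,e^{-cr}\sum_j\gamma_j\operatorname{osc}_I\cE_j .
\label{eq:remote}
\end{equation}
The Burkholder-Davis-Gundy inequality and Lemma~\ref{lem:gram} bound $\|\operatorname{osc}_I\cE_j\|_m$ by $Cd^4$ for $j<d$, and by $C\sqrt N$ for all $j$.
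So this part has $L^m$ norm at most $Cd^5$.

\emph{Recent past, $s>t-2$ and $\tau\ge h$.}
The input up to time $t$ is $\cF_{t-2}$-measurable, so this is an It\^o integral.
By \EqRef{eq:near}, $|w|_*\le C\tau^{-1/2}$.
Then \EqRef{eq:bracket} bounds its $L^m$ norm by $Cd^5(\int ds/\tau)^{1/2}\le Cd^5\sqrt{\log N}$.

\emph{Edges of the bin, $\tau<h$.}
Condition on $\cF_{t-2}$, and use \EqRef{eq:near} and Lemma~\ref{lem:single}(iii) for $M$ and $\tilde M$ separately.
The second moment of this part is at most
\[
 CN\int_0^h\!\!\int_0^1\frac{x\,dx}{(x+\sqrt\tau)^2}\,d\tau\le CNh\log N .
\]

Markov's inequality now gives $\PP(|\Delta|>d^6)\le CN^{-19}$.
Apply this to all bins that start at an integer and end on a grid of mesh $N^{-16}$.
There are at most $CN^{17}$ of them.

To pass between grid points we bound the increments of $X$.
Its remote part obeys \EqRef{eq:remote} with $\tilde M$ in place of $\cE$.
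Its recent part is an It\^o integral whose bracket is at most $N\,\mathrm{Var}\,S(t',t]\le CN(t-t')$, the variance being evaluated at the realized input.
With Lemma~\ref{lem:single}(iii) for the mean, we get $\|X(t)-X(t')\|_4\le C(t-t')^{1/2}$.
By Kolmogorov's criterion, the $\frac18$-H\"older constant of $X$ on each unit interval is bounded in $L^4$.
Except with probability $CN^{-3}$, therefore, $X$ varies by at most $1/N$ on every grid cell.
Since $A$ is monotone, the bound extends to all bins starting at an integer.
Any bin is a signed sum of at most three of these.
\end{proof}

\paragraph{Closing the loop. ---}

We can now prove Theorem~\ref{thm:main}.
By Lemma~\ref{lem:single}(i), averaged over the neurons, $A(j+1)-A(j)\le C_0$ for all integers $0\le j<T$, except with probability $CTe^{-cN}$.
The constant $C_0$ does not depend on $\Gamma$.
On this event and that of Lemma~\ref{lem:couple}, all bin increments of $X$ are at most $2C_0+1$ in absolute value, for large $N$.
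We can thus fix $\Gamma$, depending only on $C_0$, $g$, $\chi$ and $K$, so that no piece affecting $[0,T]$ is discarded on these events.

Let $b=g*dA$.
On the same events,
\[
 |a-b|+|\dot a-\dot b|<\varepsilon:=C_1d^6/N\quad\text{on }[0,T],
\]
for a suitable constant $C_1$.
Apply Lemma~\ref{lem:change}, with $\zeta$ the minimum of $T$ and the first time this inequality fails.
Up to $\zeta'$ the neurons $V_i'$ have the same spikes as the $V_i$, so their input $b$ is their own filtered count.
They therefore coincide with the \emph{network} driven by the $W_i'$.

Let $A'$ be the count of that network.
Under $\QQ$ it has the true network law.
Under $\PP$ it equals $A$ on $[0,T]$, except with probability $C/N$.
Its laws under $\PP$ and $\QQ$ differ in total variation by at most
\[
 C\varepsilon\Lambda\sqrt{NT}=C\Lambda d^6\sqrt{T/N}.
\]
Gluing with a maximal coupling, we obtain a coupling of the true network with $\tilde A^{(l)}$.
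In it, $\cD_T\le Cd^6$ and no piece is discarded, except with probability $CN^\epsilon\sqrt{T/N}$.

None of the constants depends on $l$.
When no piece is discarded, $\tilde A^{(l)}$ equals the solution with rounding but without discarding.
By the continuity in Proposition~\ref{prop:SFP} and induction over unit intervals, that solution converges to $\tilde A$ uniformly on $[0,T]$ as $l\to\infty$, for each path $B$.
Choose $l$ so that their distance exceeds $1/N$ with probability at most $1/N$.
Since $Cd^6+2\le N^\epsilon$ for large $N$, Theorem~\ref{thm:main} follows.
\qed

\paragraph{Beyond the horizon. ---}

Spike counts have a skewness of order $N^{-1/2}$, which Gaussian noise lacks.
To prove Theorem~\ref{thm:sharp} we let one population amplify the fluctuations of another, and repeat the experiment more than $N$ times.

Both populations have $F=0$ and $\sigma=1$, and population 1 has $\mu_1=0$.
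Let $q_0$ and $\nu_0$ be the stationary density and rate at zero drift.
Take $g\ge0$ of integral one, supported in $[3,3+\delta]$, and a smooth bump $\chi_0\ge0$ supported in $[0,\delta]$, where $\delta<1$ and $2\delta\nu_0<\frac13$.
Let $f$ be an odd, bounded, smooth function with bounded derivatives, such that $f(y)=y$ on $[-1,1]$ and $0\le f(y)/y\le1$.
Define
\begin{gather*}
 \Theta(v)=\frac{\cosh v}{\cosh1-\cosh\vres},\qquad\vartheta=\int\Theta'q_0>0,\\
 \hat g=\int e^{-t/2}g(t)\,dt .
\end{gather*}

Divide time into trials, the $j$th of length $2(\log j)^2$, starting from a large $j$.
Measuring $t$ from the start of the trial, set
\begin{equation}
 \mu_2=\frac{\chi_1(t)}{\hat g\vartheta}\,f(y)\pm\chi_0(t)\,f(a_1-\bar a_1),\qquad y=a_2-\nu_0 .
\label{eq:example}
\end{equation}
Here $\bar a_1$ is the mean of $a_1$, which does not depend on $N$ and converges exponentially to $\nu_0$.
The gate $\chi_1\in[0,1]$ equals one on $[1,t_*]$, vanishes outside $[0,t_*+1]$, and has smooth ramps of fixed shape.
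Its length is $t_*=1+\alpha\log j$, with a small $\alpha>0$ chosen below.
Assumption (H) holds for both signs.

In the SFP equation, replacing $B_1$ by $-B_1$ reverses $a_1-\bar a_1$.
Since $f$ is odd, \emph{the law of $\tilde A_2$ is the same for the two signs}.
We show that the two networks are told apart by the statistics
\[
 Y_j=\frac{\sqrt N}{\hat g}\int_{t_*}^{4\log j}e^{-t/2}\,[1-\chi_1(t)]\,y(t)\,dt ,
\]
for $n<j\le2n$, where $n=\lfloor N\log N\rfloor$.
These trials end before time $N(\log N)^4$ when $N$ is large.
All estimates below are uniform in $j$.

\emph{Step 1: one trial.}
Consider an isolated trial, before which all neurons are independent and stationary.
Replace the last term of \EqRef{eq:example} by $N^{-1/2}x(t)$, with $x\in L^2[0,1]$ deterministic.
Write $[\varphi]_t$ for the average of $\varphi(V_i(t))$ over population 2.
We have $\Theta''=\Theta$, $\Theta'(0)=0$ and $\Theta(1)-\Theta(\vres)=1$.
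It\^o's formula for $e^{-t/2}\Theta(V_i)$ therefore gives
\[
 \int_0^\infty\!e^{-t/2}dA_2=[\Theta]_0+\int_0^\infty\!e^{-t/2}[\Theta']_t\,\mu_2\,dt+\frac{\mathcal M}{\sqrt N},
\]
where $\mathcal M=N^{-1/2}\sum_i\int_0^\infty e^{-t/2}\Theta'(V_i)\,dW_i$.

After centering, the left side equals $\hat g^{-1}\int_0^\infty e^{-t/2}y\,dt$, up to a term due to spikes before the trial.
The gain in \EqRef{eq:example} is chosen so that the gated part of this integral cancels against the feedback.
On $[0,1]$, $y$ depends only on spikes before the trial.
We are left with
\begin{equation}
 Y_j=Y^0+\mathcal M+\langle\phi,x\rangle+\mathcal R,\qquad\phi(t)=\vartheta e^{-t/2}.
\label{eq:Y}
\end{equation}
Here $Y^0$ is a normalized sum of $N$ centered i.i.d.\ variables determined at time $0$.
As $|f(y)-y|\le y^2$,
\begin{multline*}
 |\mathcal R|\le C\sqrt N\int_0^\infty e^{-t/2}\big(|[\Theta']_t-\vartheta|^2+\mu_2^2+y^2\big)\,dt\\
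 +C\sqrt N\int_{4\log j}^\infty e^{-t/2}|y|\,dt .
\end{multline*}

The relative entropy of population 2 up to time $t$, with respect to the stationary driftless population, is $\mathcal H(t)=\frac N2\E\int_0^t\mu_2^2$.
For the driftless population, $\sqrt Ny(t)$ and $\sqrt N([\varphi]_t-\int\varphi q_0)$ are uniformly sub-Gaussian, by Lemma~\ref{lem:single}(i) and for any fixed bounded $\varphi$.
The entropy inequality then bounds their second moments in the trial by $C[1+\mathcal H(t)]$.
Since $\mu_2=0$ after $t_*+1$, Gronwall's lemma gives
\[
 \mathcal H(\infty)\le C(1+\|x\|^2)\,e^{C_2t_*},
\]
with $C_2$ independent of $\alpha$.
Fix $\alpha\le\min(1,1/8C_2)$, so that $e^{C_2t_*}\le CN^{1/4}$.

Uniformly for bounded $x$, it follows that $\E|\mathcal R|\to0$ and that the bracket of $\mathcal M$, which is bounded, converges in $L^1$ to a constant.
By the exponential martingale identity for $\mathcal M$ and the central limit theorem for $Y^0$, there is $c_0>0$ such that
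\begin{equation}
 \Psi_N(x):=\E\sin Y_j\longrightarrow c_0\sin\langle\phi,x\rangle ,
\label{eq:Psi}
\end{equation}
uniformly on bounded sets.

\emph{Step 2: the bias.}
The drift $N^{-1/2}x$ shifts the Brownian motion $N^{-1/2}\sum_iW_i$ by $\int x$.
So $\Psi_N$ is the Gaussian smoothing of a function bounded by one.
By the Cameron-Martin formula, each of its derivatives is bounded uniformly in $x$ and $N$.
Let $\Phi_N$ be the difference of the two sides of \EqRef{eq:Psi}.
Interpolating along lines between $\Phi_N$ and its fourth derivative shows that its third derivative is bounded and tends to zero uniformly on bounded sets.

Now restore the true last term of \EqRef{eq:example}, which is independent of the noise of population 2.
Saturation of $f$ and the difference $\bar a_1-\nu_0$ have negligible effect.
So we may take $x=\pm\xi$, where
\[
 \xi=N^{-1/2}\sum_i\xi_i,\qquad\xi_i=\chi_0\cdot(g*dS_i-\nu_0),
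\]
and the $S_i$ are the independent stationary spike trains of population 1.
Lindeberg's replacement argument gives $\E\Phi_N(\pm\xi)=\E\Phi_N(\xi_G)+o(N^{-1/2})$ for both signs, where $\xi_G$ is centered Gaussian with the covariance of $\xi_1$.
Expanding the characteristic function of $\langle\phi,\xi\rangle$, we find
\begin{equation}
 \E\Psi_N(\xi)-\E\Psi_N(-\xi)=-\frac{c_0\kappa_3e^{-\kappa_2/2}+o(1)}{3\sqrt N},
\label{eq:bias}
\end{equation}
where $\kappa_2$ and $\kappa_3$ are the cumulants of $Z=\langle\phi,\chi_0\cdot(g*dS_1)\rangle$.

The variable $Z$ is nonnegative, and it vanishes unless a spike falls in an interval of length $2\delta$.
So $0<\PP(Z>0)<\frac13$.
H\"older's inequality gives $\E Z\,\E Z^2\le\PP(Z>0)\,\E Z^3$, whence
\[
 \kappa_3\ge[1-3\PP(Z>0)]\,\E Z^3>0 .
\]

\emph{Step 3: many trials.}
After $Y_{j-1}$ has been observed, the neurons evolve without drift for a time at least $(\log j)^2$ before trial $j$.
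By Lemma~\ref{lem:single}(ii), the conditional mean of $\sin Y_j$ given the earlier statistics differs negligibly from its value in an isolated trial.
By Chebyshev's inequality for martingales,
\[
 \bar Y=\frac1n\sum_{n<j\le2n}\sin Y_j
\]
is within $O(n^{-1/2})=o(N^{-1/2})$, in probability, of a deterministic number $\bar y^\pm$.
By \EqRef{eq:bias}, $\bar y^--\bar y^+\ge cN^{-1/2}$.

Set $\epsilon_0=\alpha/4$.
If $\cD_T\le N^{\epsilon_0}$, the values of $y$ computed from $A_2$ and from $\tilde A_2$ differ by at most $CN^{\epsilon_0-1}$.
The values of each $Y_j$ then differ by at most $CN^{\epsilon_0-1/2}e^{-t_*/2}=o(N^{-1/2})$.
So on this event, up to probability $o(1)$, the statistic $\bar Y$ computed from $\tilde A_2$ lies below the midpoint of $\bar y^+$ and $\bar y^-$ under $\PP^+$, and above it under $\PP^-$.
Its law is the same in both cases.
Hence
\[
 \PP^+(\cD_T\le N^{\epsilon_0})+\PP^-(\cD_T\le N^{\epsilon_0})\le1+o(1),
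\]
which is Theorem~\ref{thm:sharp}.
\qed

\paragraph{Conclusions. ---}

The central idea of \cite{Vinci2021} is correct for the model (H): one scalar source at the reset potential, computed from the statistics of an isolated neuron, accounts for the finite size of the network.
Those statistics must be evaluated along the whole past input.
The description is then accurate to $N^\epsilon$ spikes per bin for times up to $N^{1-\epsilon}$.
This range contains the time $\log N$ needed to leave an unstable state, and the time $N^{1/2}$ on which critical fluctuations are expected to develop at a Hopf point.
It falls just short of the time of order $N$ over which a limit cycle is expected to lose its phase.

Theorem~\ref{thm:sharp} is a worst-case statement, and particular networks may be described for much longer.
Its proof uses only that the predicted fluctuations of an uncoupled population are symmetric about their mean and act on the other population through $\mu_2$.
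The same limit therefore applies to any other closure with these two properties.
It does not apply to refractory density equations in which the noise depends on the realized activity \cite{Deger2014,Schwalger2017,Schmutz2021}.
For smoothly interacting diffusions, Dean-Kawasaki approximations have been justified in a weak sense, to high order on bounded times \cite{Cornalba2023} and uniformly in time at the Gaussian level under ergodicity of the mean-field dynamics \cite{Bernou2024}.

We have taken the diffusion description \eqref{eq:neuron} of the synaptic current as the microscopic model.
Its derivation from sparse quenched connectivity is a separate problem, which we have not addressed.
Vanishing delays and discontinuous delay densities are also not covered.

\end{document}
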